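# A sharp threshold for evolving communities in coexpression networks with few samples per period

Claude

*Autonomous unpublished manuscript*

**Coexpression networks for finely divided developmental periods are built from very few samples, and dynamic community detection tries to make up the deficit by combining periods. We determine when this is possible in a factor model with $K\to\infty$ communities, independent random eigengenes, and a fixed number $m\ge3$ of samples in each of $T\gtrsim\log K$ periods. Genes move among communities of comparable size along unknown Markov flows, which may merge and split communities. Each flow carries at least a fixed fraction of its source, and flows that part rarely rejoin quickly. Let $h$ be the entropy rate of a gene's moves and $I$ the Shannon capacity of one period. With at least $K\log^5K$ genes, recovery is all or nothing. If $I$ exceeds $h+(\log K)/T$ by a constant, almost all memberships can be recovered from the networks alone. If $I$ falls short by a constant, almost none can be recovered, even when the flows and eigengenes are revealed. The estimator that needs so few genes uses exhaustive search. A polynomial-time version reaches the same threshold with $K^{I/(I-h)+\varepsilon}$ genes. With only order $K\log K$ genes, the threshold cannot be reached in general.**

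community detection | coexpression networks | dynamic networks | channel capacity

Genes that are regulated together form communities, and these communities change as a tissue develops. To follow the changes, one divides the samples into periods and builds a correlation network for each. Finer periods are more homogeneous but contain fewer samples. Liu, Choi, Xie, and Roeder (1) faced this problem with thousands of genes and very small groups of samples. Their method, PisCES, smooths the eigenvectors of consecutive networks, and they displayed the resulting flows of genes in a Sankey diagram. Their theorem concerns the convergence of the algorithm. It leaves open the statistical question behind the method: how far can additional periods substitute for additional samples?

Theory for dynamic block models (2–5) does not address this question, because it treats edges as conditionally independent. The errors in a correlation network built from $m$ samples are strongly dependent, and they do not average out as genes are added. Guarantees for clustering variables in a single period instead let $m$ grow with the dimension (6).

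We answer the question in a model with fixed $m$ and many communities. The Sankey diagram can be viewed as the trellis of an error-correcting code, with each gene a noisy codeword. For a known random trellis, decoding up to capacity is classical (7, 8). Here neither the trellis nor the symbols on it are known, and the genes may be far fewer than the paths through it. Our main result is that this ignorance does not move the threshold, even when a community contains only polylogarithmically many genes.

The closest result we know is static. Romanov, Bendory, and Ordentlich (9) showed that channel capacity marks the noise level up to which a random Gaussian mixture is as easy to learn without labels as with them. Treating each trajectory as a mixture component would require about $Ke^{hT}$ genes in our setting, and would not say which trajectories share a community. Our model is also a hidden Markov model with more states than observed dimensions. Time-homogeneous models of this kind can be learned from exact moments when generic (10). They can be learned from polynomially many samples when transitions are sparse and well conditioned and emissions are either sparse (11) or of dimension polynomial in $K$ (12). Those results give neither a threshold for recovering the states nor a nearly linear sample size. We allow singular transitions and any fixed noise level.

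> **Significance.** Dynamic network methods are often applied when no single period has enough data. In a model of coexpression with many communities and structured flows, we identify exactly when combining periods repairs this deficit. For long series, the number of samples needed per period is set by the rate at which genes change communities, and it does not grow with the number of communities.

## Methods

**Coexpression Networks for One Period.** Fix $m\ge3$ and $\beta>0$. In period $t\le T$, gene $i\le n$ belongs to community $z_{ti}$ and has expression vector

$$x_{ti}=\mu_{ti}\mathbf 1+s_{ti}\,(\beta f_{t,z_{ti}}+\epsilon_{ti})\in\mathbb R^m. \tag{1}$$

The eigengenes $f_{tk}$ are independent and uniform on the unit sphere of $\mathbf 1^\perp\cong\mathbb R^d$, where $d=m-1$. The $\epsilon_{ti}$ are independent standard Gaussian vectors. The means $\mu_{ti}$ and the signed scales $s_{ti}\neq0$ are arbitrary. As in refs. 1 and 13, we observe only the networks

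$$[A_t]_{ij}=|\operatorname{corr}(x_{ti},x_{tj})|^6 .$$

Let $u_{ti}$ be the line spanned by the centered version of $x_{ti}$, and let $\nu$ be the uniform law on lines in $\mathbb R^d$. Given the eigengene $f$, the line $u$ has $\nu$-density $q(\langle u,f\rangle)$. The density and the capacity of the channel $f\mapsto u$ are

$$q(s)=e^{-\beta^2/2}\,\mathbb E\cosh(\beta\chi s),\qquad I=\int q(\langle u,f\rangle)\log q(\langle u,f\rangle)\,d\nu(u), \tag{2}$$

where $\chi$ is the length of a standard Gaussian vector in $\mathbb R^d$. Logarithms are natural. The function $q$ is entire and lies between positive constants on $[-1,1]$.

With its diagonal set to one, $A_t$ has rank at most $\binom{m+4}{6}$. When $K$ is large, there are therefore not $K$ informative eigenvectors to smooth.

**Communities That Persist, Merge, and Split.** The trajectories $(z_{ti})_{t\le T}$ are independent copies of a Markov chain $z$, independent of the eigengenes and noise. Its transition matrices $P_t$ are unknown and may be rectangular. A *path* is a sequence of communities joined by positive transition probabilities. We let $K\to\infty$ and assume the following, for constants $\gamma>0$ and $h\ge0$.

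- **A1 (large flows).** Every community satisfies $\gamma/K\le\Pr(z_t=k)\le1/(\gamma K)$, and every nonzero entry of $P_t$ is at least $\gamma$.
- **A2 (entropy rate).** $H(z_{t+1},\dots,z_{t+b}\mid z_t=k)/b\to h$ as $b\to\infty$, uniformly in $t$, $k$, and $K$.
- **A3 (few short cycles).** Put $g=\lceil(\log\log K)^2\rceil$. A community at period $t$ is *regular* if any two paths from it that differ at $t+1$ differ at all of $t+1,\dots,t+g$. For every $t$, $\Pr(z_t\text{ is irregular})\le(\log K)^{-3}$.

By A1, each community has at most $D=\gamma^{-3}$ successors and at most $D$ predecessors.

*Examples.* In the *partner model*, each community retains a fraction $1-r$ of its genes and passes a fraction $r\in(0,1/2)$ to a partner. The partners in period $t$ are given by an independent uniform derangement $\Pi_t$ of $\{1,\dots,K\}$. Here $h=-r\log r-(1-r)\log(1-r)$. In a second example, communities alternately merge in random pairs and split into equal halves, and $h=\frac12\log2$.

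In both examples, two separated paths meet at a given step with probability at most $1/(K-1)$. The expected fraction of irregular communities is thus at most $g4^g/(K-1)$, and A3 holds with high probability whenever $T\le\sqrt K$.

**The Estimator.** The estimator uses $K$ and the constants of the model, but not the flows or eigengenes. Put

$$\delta=(\log K)^{-1/4},\qquad \ell=\Big\lceil\frac{\log K}{\sqrt{\log\log K}}\Big\rceil,\qquad n_0=\Big\lceil\frac n{\log\log K}\Big\rceil .$$

To estimate the communities of period $t$, proceed as follows.

1. *Symbols.* Reconstruct the lines from each network, up to a rotation, and apply an independent uniform rotation in each period. Replace each line by the cell containing it in a fixed fine partition $\mathcal Y$. Write $I'$ for the information retained by this discretization.
2. *Window law.* Take $L=\lceil(1+\eta)\log K/(I'-h)\rceil$ consecutive periods, with $t$ as central as possible and $\eta>0$ small. Each gene gives a word $y\in\mathcal Y^L$. From the first $n_0$ genes, compute an estimate $\hat P$ of the law $P$ of a word (*SI Appendix*, section S4).
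3. *Signatures.* For each word, let $\hat e_s(y)$ be the conditional law under $\hat P$ of its symbol at period $s$, given its other symbols. Let $Q$ round vectors in $\mathbb R^{\mathcal Y}$ to a uniformly shifted cubic grid of mesh $\delta$. The past and future signatures are
$$\hat B=(Q\hat e_s(y))_{t-\ell\le s\le t},\qquad \hat F=(Q\hat e_s(y))_{t\le s\le t+\ell}.$$
Let $\hat\mu$ be their joint law when $y$ is drawn from $\hat P$.
4. *Labels.* Draw one independent standard exponential variable $E_F$ for each future signature $F$. For a law $\lambda$ on future signatures, put $S(\lambda)=\arg\min_F E_F/\lambda(F)$. Give each gene the label $S(\hat\mu(\cdot\mid\hat B))$.

Conditional laws on null events are chosen arbitrarily. Step 3 resembles denoising from context (14). Step 4 combines the idea that a state is a prediction of the future (15) with correlated sampling (16).

## Results

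Let $\mathrm{Acc}_t$ be the fraction of genes classified correctly in period $t$, under the best one-to-one matching of estimated clusters to true communities. Let $\mathrm{Acc}$ be its average over $t$.

**The Threshold.** *Theorem 1* is proved in *SI Appendix*, sections S1–S5.

**Theorem 1.** *Assume Eq. 1 and A1–A3. Suppose that $T/\log K\to a\in(0,\infty]$ and $n\ge K\log^5K$.*

*(i) If $I<h+1/a$, every estimator has $\mathbb E\,\mathrm{Acc}\to0$, even if it is given the transition matrices and all eigengenes.*

*(ii) If $I>h+1/a$, the estimator above has $\mathbb E\,\mathrm{Acc}\to1$, for a sufficiently fine partition and sufficiently small $\eta$.*

*(iii) If $I>h+1/a$ and $n\ge K^{I/(I-h)+\varepsilon}$ for some fixed $\varepsilon>0$, the conclusion of (ii) is achieved with a number of real arithmetic operations polynomial in $n$ and $T$.*

In cases (ii) and (iii), cross-tabulating consecutive partitions recovers the Sankey diagram, apart from a vanishing fraction of the genes on average. In contrast, an estimator restricted to $w$ periods names a gene's community with probability at most $(\max q)^w/(\gamma K)$, even with all parameters known. Thus order $\log K$ periods must be combined.

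*Intuition.* A gene's trajectory has entropy about $\log K+hT$, and its observations carry at most $IT$ nats about it. This explains the location of the threshold.

It is less clear why the unknown diagram costs nothing. The law of a word has only order $K\log K$ parameters, so few genes are needed to estimate it. Above the threshold, the rest of a word identifies the gene's community at period $s$. The conditional law of the omitted symbol then reveals that community's emission probabilities. Step 3 therefore removes the noise without having found any community. After this denoising, a short past and a short future each identify the present community, and they are independent given it. Two genes belong together when their pasts predict the same law for the future.

**The Number of Genes.** The requirement on $n$ in *Theorem 1* is optimal up to a factor $\log^4K$, as shown in *SI Appendix*, section S6.

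**Theorem 2.** *In the partner model, suppose that $T/\log K\to a\in(0,\infty]$ and $n/(K\log K)\to\sigma\in(0,\infty)$. If an estimator based on the networks has $\mathbb E\,\mathrm{Acc}\to1$, then*

$$I\ \ge\ h+\frac1a+\frac1\sigma .$$

The extra term is the cost per observation of describing the unknown flows.

## Discussion

Within this model, periods can substitute for samples to a precisely limited extent. A fixed number of samples per period suffices for arbitrarily many communities, provided that their capacity exceeds the turnover entropy and the series is long enough. If turnover exceeds capacity, neither more genes nor more periods help.

The results are asymptotic, and we report no simulations or data analysis. Part (ii) uses exhaustive search. In part (iii) the exponent of the number of genes approaches 1 as $h/I\to0$, but the exponent of the running time can be large. Assumption A1 excludes the uniform reassignment simulated in ref. 1, whose entropy rate grows with $K$ at a fixed switching probability.

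Two questions remain open. We do not know whether polynomial time is possible with nearly linear $n$ when $h>0$, or whether the condition in *Theorem 2*, with strict inequality, is sufficient.

## SI Appendix

Throughout, $c$ and $C$ are positive constants that do not depend on $K$, and $K$ is large. We write $\theta$ for the transition matrices together with the eigengenes. Expectations include the eigengenes unless we condition on $\theta$. TV denotes total variation distance and KL denotes relative entropy.

### S1. From Networks to Symbols

**Lemma S1.** *Almost surely, $A_t$ determines the lines $u_{t1},\dots,u_{tn}$ up to a common orthogonal map, and they can be computed in polynomial time.*

*Proof.* Choose unit representatives, with inner products $c_{ij}$. The network gives $|c_{ij}|$. The Gram matrix of any $d+1$ genes is singular.

Change the signs of some of its off-diagonal entries symmetrically. Unless the change comes from flipping representatives, it reverses $c_{ij}c_{jk}c_{ki}$ for some triangle. The new determinant is then an analytic function of the vectors that is not identically zero. Indeed, it equals $-4c_{ij}c_{jk}c_{ki}$ when these three vectors lie in a plane and the other $d-2$ are orthonormal and perpendicular to that plane. Hence it is almost surely nonzero.

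Trying all sign patterns on $d+1$ genes that include $1,i,j$ therefore determines the sign of $c_{1i}c_{ij}c_{j1}$. Choosing representatives with $c_{1i}>0$ gives the whole Gram matrix, which we factor. ∎

After the independent rotation in step 1, the reconstructed lines are the true lines under an independent uniform rotation. They follow the original model, with rotated eigengenes that are again independent and uniform.

Partition the space of lines into finitely many cells of positive measure. Define the emission vector $e(f)$ by

$$e(f)_y=\int_y q(\langle u,f\rangle)\,d\nu(u),\qquad y\in\mathcal Y .$$

Its entries are bounded below. By uniform continuity of $q$, the mutual information $I'$ between $f$ and the cell tends to $I$ as the cells shrink. For parts (ii) and (iii), choose the partition and $\eta$ so that $I'>h$ and $(1+\eta)/(I'-h)<a$. Then $L\le T$.

Since $I'>0$, some coordinate of $e$ is a nonconstant analytic function on the sphere. At each point it has a nonzero directional derivative of some positive order. We use van der Corput's sublevel estimate (17): if $|\phi^{(j)}|\ge c$ on an interval, then $\{|\phi-x|\le\delta\}$ has length at most $C\delta^{1/j}$, uniformly in $x$. Compactness gives

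$$p:=\sup_{\text{cubes }V\text{ of side }\delta}\Pr(e(f)\in V)\le C\delta^{c}. \tag{S1}$$

### S2. Decoding with Known Parameters

Sections S2 and S3 apply to any channel of the following form. Communities carry independent, identically distributed parameters $\varphi_{tk}$. A gene's output $y_t$ has density $q(y_t,\varphi_{t,z_t})$ with respect to a reference probability law. This density lies between positive constants, and $\mathbb E_\varphi\, q(y,\varphi)=1$ for every $y$. Write $I_0$ for the mutual information of the channel. The lines have $I_0=I$, and the symbols have $I_0=I'$.

For one gene, put

$$q_s=q(y_s,\varphi_{s,z_s}),\qquad X_s=\log q_s+\log P_s(z_s,z_{s+1}),$$

omitting the second term when $s=T$. These variables are bounded. The $q_s$ are independent and identically distributed, and independent of $z$.

Apply Hoeffding's inequality to the first terms. Apply A2 and Azuma's inequality to the second terms, grouped in blocks of a large fixed length. For every fixed $\zeta>0$ and every interval $J$, this gives

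$$\Pr\Big(\Big|\sum_{s\in J}X_s-(I_0-h)|J|\Big|>\zeta|J|\Big)\le Ce^{-c|J|}. \tag{S2}$$

The same bound holds for the transition terms alone, with $-h$ in place of $I_0-h$.

We also use the following observation. Given $z$, the outputs, and the parameters along $z$, all other parameters retain their original independent laws. Each factor $q(y_s,\varphi_{sk})$ with $k\ne z_s$ thus has conditional mean one.

**Lemma S2.** *Consider a window, numbered $1,\dots,L$, with $L=O(\log K)$ and $(I_0-h)L\ge(1+\eta)\log K$. Let $g<s\le L-g$. Given the parameters and all outputs in the window except $y_s$, the expected posterior probability of the true $z_s$ is at least $1-(\log K)^{-2}$.*

*Proof.* We adapt the error-event argument for trellis codes (7, 8). Let $z'$ be drawn from the posterior. If $z'_s\ne z_s$, let $J\ni s$ be the maximal interval on which $z'$ and $z$ differ.

For a path on $J$, define its weight as the product of three things:

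- its output densities, omitting period $s$;
- its transition probabilities, including those joining it to $z$ on either side of $J$;
- its initial probability, if $1\in J$.

Replacing $z'$ by $z$ on $J$ gives another valid path. The posterior probability of a given interval $J$ is therefore at most $\min(1,N_J/W_J)$. Here $W_J$ is the weight of $z$, and $N_J$ is the total weight of paths that avoid $z$ on $J$.

By the observation above, the conditional mean of $N_J$ is at most one. If $1\in J$ and $L\notin J$, it is at most $1/(\gamma K)$, because these paths must arrive at a specified community. Also $W_J\ge c\exp(\sum_{j\in J}X_j)$, with an additional factor $1/K$ when $1\in J$. Eq. S2 now yields

$$\mathbb E\min(1,N_J/W_J)\le Ce^{-c|J|}$$

for every $J$ other than the whole window. For the whole window, it yields the bound $K^{-c}$, since $(I_0-h)L\ge(1+\eta)\log K$.

If $|J|<g$, then $J$ touches neither end of the window. In that case $N_J=0$ unless $z$ is at an irregular community just before $J$. The total error probability is at most

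$$g(\log K)^{-3}+C\sum_{j\ge g}je^{-cj}+K^{-c}\le(\log K)^{-2}.\qquad∎$$

### S3. Proof of Theorem 1(i)

The likelihood ratio of one gene's outputs against the product reference law is

$$Z=\sum_{z'}\Pr(z')\prod_{s\le T}q(y_s,\varphi_{s,z'_s}).$$

**Lemma S3.** *If $I_0<h+1/a$, then $\mathbb E\log Z=o(T)$.*

*Proof.* Average over the parameters off the true path. Jensen's inequality gives $\mathbb E\log Z\le\mathbb E\log\bar Z$, where

$$\bar Z=\sum_{z'}\Pr(z')\prod_{s:\,z'_s=z_s}q_s .$$

Group the paths by their agreement set $\mathcal S=\{s:z'_s=z_s\}$. The empty set contributes at most one. Suppose that $\mathcal S$ consists of $R\ge1$ runs of consecutive periods. The first agreement has probability at most $1/(\gamma K)$, and each step within a run has the corresponding transition probability of $z$. The contribution of $\mathcal S$ is thus at most

$$K^{-1}\exp\Big(\sum_{s\in\mathcal S}X_s+CR\Big).$$

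Every run except the last either ends at an irregular community or is followed by a gap of length at least $g$. Hence

$$R\le R^*:=1+T/g+\#\{s:z_s\text{ is irregular}\},\qquad \mathbb ER^*=o(T).$$

The number of sets with at most $R^*$ runs is at most $e^{\Psi}$, where

$$\Psi=(T+1)\,H_2\big(\min\{2R^*/(T+1),\,1/2\}\big)$$

and $H_2$ is binary entropy. By concavity, $\mathbb E\Psi=o(T)$.

Fix $\zeta>0$. Divide time into blocks of a fixed length $b$, and let $Y_j$ be the sum of the $X_s$ in the $j$th complete block. By Eq. S2, we can choose $b$ so that $\mathbb E|Y_j-(I_0-h)b|\le\zeta b$. At most $2R^*$ blocks are cut by an endpoint of a run. Simultaneously for all relevant $\mathcal S$,

$$\sum_{s\in\mathcal S}X_s\le(I_0-h)_+T+\sum_j|Y_j-(I_0-h)b|+CbR^* .$$

Combining these bounds,

$$\mathbb E\log\bar Z\le\big((I_0-h)_+T-\log K\big)_++\zeta T+o(T).$$

The first term vanishes for large $K$, and $\zeta$ is arbitrary. ∎

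To pass from likelihoods to memberships, we add a weak side channel, a standard device (see, e.g., ref. 18). Give each community an independent fair sign $\xi_{tk}$. Let a gene emit, along with $u_t$, a sign $v_t$ with mean $\kappa\xi_{t,z_t}$. The combined channel has information at most $I+\kappa^2$. Fix $\kappa>0$ small enough that *Lemma S3* applies to it.

Let $\pi_t$ be the posterior of $z_t$ given $\theta$ and $u_1,\dots,u_T$. It does not depend on the signs $\xi$. Given $\theta$, $\xi$, and the lines, the mean of $v_t$ is $\kappa\sum_k\pi_t(k)\xi_{tk}$. The chain rule, convexity of KL, and Pinsker's inequality give

$$o(T)=\mathbb E\log Z\ \ge\ \sum_t\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(v_t\mid u,\theta,\xi)\,\|\,\mathrm{Unif}\big)\ \ge\ \frac{\kappa^2}2\sum_t\mathbb E\sum_k\pi_t(k)^2 .$$

Thus $T^{-1}\sum_t\mathbb E\max_k\pi_t(k)\to0$.

Finally, condition on $\theta$, all lines, and any randomness used by the estimator. The labels of different genes are then independent. Under a fixed matching, each gene is classified correctly with probability at most its largest posterior probability. There are at most $(n+1)^{K/\gamma}$ matchings, so Hoeffding's inequality gives

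$$\mathbb E\,\mathrm{Acc}_t\le\mathbb E\max_k\pi_t(k)+C\sqrt{K\log(n+1)/n}.$$

Averaging over $t$ proves (i). ∎

### S4. Estimating the Law of a Window

Here $P$ is the law of a gene's word given $\theta$. We show that step 2 can achieve

$$\mathbb E\,\mathrm{TV}(\hat P,P)=o\big((\log K)^{-5/4}\big). \tag{S3}$$

**Exhaustive search, for part (ii).** Consider hidden Markov models of length $L$ on $\mathcal Y$ with at most $K/\gamma$ states per period and at most $D$ successors per state. Restrict all probabilities to multiples of $K^{-4}$. There are at most $\exp(CKL\log K)$ such models. Rounding the true parameters shows that one of them is within $1/K$ of $P$ in total variation.

For a finite class $\mathcal C$, the minimum distance estimator based on $n_0$ observations satisfies (ref. 19, chapter 6)

$$\mathbb E\,\mathrm{TV}(\hat P,P)\le3\min_{P'\in\mathcal C}\mathrm{TV}(P',P)+C\sqrt{\log|\mathcal C|/n_0}.$$

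For $n\ge K\log^5K$, the right side is $O((\log K)^{-3/2}\sqrt{\log\log K})$. This proves Eq. S3.

**Polynomial time, for part (iii).** Put $\vartheta=I/(I-h)$. Refine the partition and decrease $\eta$ so that $Ke^{hL}\le K^{\vartheta+\varepsilon/4}$.

*A dictionary.* Fix a small $\omega>0$. The entries of $e(f)$ are bounded below. Hence there is a finite set $\mathcal G$ of laws on $\mathcal Y$, including the uniform law, such that every emission vector can be written as

$$e(f)=(1-\omega)G+\omega G'$$

with $G\in\mathcal G$ and $G'$ a probability vector. Let $p_1,\dots,p_M$ be all product laws on $\mathcal Y^L$ whose factors are point masses or members of $\mathcal G$. Then $M=K^{O(1)}$.

To generate a word, draw its path and mark each period independently with probability $\omega$. Draw the marked symbols from the corresponding $G'$ and the others from $G$. Conditional on the path, marks, and marked symbols, the word has a law in the dictionary. This writes $P$ as a mixture in which each term has weight at most $1/(\gamma K)$.

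Except with probability $K^{-c}$, the path has probability at least $\gamma K^{-1}e^{-(h+\omega)L}$ and at most $2\omega L$ periods are marked. The number of terms with these two properties is at most

$$\gamma^{-1}K\exp\big\{L\big(h+\omega+H_2(2\omega)+2\omega\log|\mathcal Y|\big)\big\}\le K^{\vartheta+\varepsilon/2},$$

provided that $\omega$ is small.

Put $N=K^{\vartheta+3\varepsilon/4}$. Discard all other terms, all terms of weight below $1/N$, and one further term. The discarded mass $\rho$ satisfies $1/N\le\rho\le K^{-c}$. Move it to the uniform law. The result is a mixture $P^*=\sum_ja_jp_j$ whose nonzero weights are all at least $1/N$. By convexity,

$$\mathrm{KL}(P\|P^*)\le\rho L\log|\mathcal Y|\le K^{-c}.$$

*Fitting the mixture.* We use the Soft-Bayes update (20) and include its short analysis. Let $y^1,\dots,y^{n_0}$ be the training words and put $\alpha=\sqrt{\log M/(Nn_0)}$. Starting from $w_{1j}=1/M$, set

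$$\hat P_i=\sum_jw_{ij}p_j,\qquad w_{i+1,j}=w_{ij}\Big(1-\alpha+\alpha\frac{p_j(y^i)}{\hat P_i(y^i)}\Big),\qquad \hat P=\frac1{n_0}\sum_{i\le n_0}\hat P_i .$$

The weights remain a probability vector, and $\alpha N\to0$.

At step $i$, write $x_j=p_j(y^i)/\hat P_i(y^i)$ and $\bar x=\sum_ja_jx_j>0$. Whenever $a_j>0$, we have $x_j\le N\bar x$. Concavity of $\log(1+\alpha x)$ on $[0,N\bar x]$ gives

$$\sum_ja_j\log(1-\alpha+\alpha x_j)\ge\log(1-\alpha)+N^{-1}\log(1+\alpha N\bar x).$$

For $0<b<1$, concavity also gives

$$\log(1+b\bar x)\ge b\log\bar x-(1-b)\log(1-b)\ge b\log\bar x+b-b^2 .$$

Taking $b=\alpha N$, we obtain

$$\sum_ja_j\log\frac{w_{i+1,j}}{w_{ij}}\ge\alpha\log\frac{P^*(y^i)}{\hat P_i(y^i)}-\alpha^2(N+1).$$

Summed over $i$, the left side is at most $\log M$. Taking expectations and using convexity,

$$\mathbb E\,\mathrm{KL}(P\|\hat P)\le\mathrm{KL}(P\|P^*)+3\sqrt{N\log M/n_0}\le K^{-c}.$$

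Pinsker's inequality proves Eq. S3.

Both $M$ and $|\mathcal Y|^L$ are polynomial in $K$, so $\hat P$ can be tabulated in polynomial time. Steps 3 and 4 are computations on this table. Only the exponential variables indexed by the support of $\hat\mu$ need to be drawn.

### S5. Proof of Theorem 1(ii) and (iii)

Fix $t$ with $\ell+g<t\le T-\ell-g$. This excludes only $o(T)$ periods. Consider a gene outside the training set, which again excludes only $o(n)$ genes. Its ideal signatures are

$$B=\big(Qe(f_{s,z_s})\big)_{t-\ell\le s\le t},\qquad F=\big(Qe(f_{s,z_s})\big)_{t\le s\le t+\ell}.$$

Let $\mu$ be their joint law given $\theta$ and $Q$.

We use an elementary fact about two joint laws $\lambda,\lambda'$ of a pair of variables. If $x$ has the first marginal of $\lambda$, the triangle inequality gives

$$\mathbb E\,\mathrm{TV}\big(\lambda(\cdot\mid x),\lambda'(\cdot\mid x)\big)\le2\,\mathrm{TV}(\lambda,\lambda'). \tag{S4}$$

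**The signatures are estimated correctly.** Under $P$, the conditional law of $y_s$ given the other symbols is the posterior average of the vectors $e(f_{sk})$. *Lemma S2* and Eqs. S3 and S4 give, for $|s-t|\le\ell$,

$$\mathbb E\|\hat e_s(y)-e(f_{s,z_s})\|_1\le4\,\mathbb E\,\mathrm{TV}(\hat P,P)+2(\log K)^{-2}=o\big((\log K)^{-5/4}\big).$$

The randomly shifted grid separates $x$ and $x'$ with probability at most $\|x-x'\|_1/\delta$. Since $(2\ell+1)/\delta\le(\log K)^{5/4}$,

$$\Pr\big((\hat B,\hat F)\ne(B,F)\big)\to0,\qquad\text{and hence}\qquad\mathbb E\,\mathrm{TV}(\hat\mu,\mu)\to0. \tag{S5}$$

**Each ideal signature identifies the community.** Let $\psi_-(B)$ be the endpoint of any path on $[t-\ell,t]$ with signature $B$. This function depends on $\theta$ and $Q$ and is used only in the proof.

If $\psi_-(B)\ne z_t$, some path has the same signature as $z$ but differs from it on a maximal final stretch, of length $j\ge1$. For $j\le\ell$, there are at most $D^j$ possible stretches, since they start from $z_{t-j}$. For $j=\ell+1$, there are at most $KD^\ell/\gamma$. Each stretch matches the signature with probability at most $p^j$, by Eq. S1 and independence of the eigengenes. Therefore

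$$\Pr(\psi_-(B)\ne z_t)\le\sum_{j\ge1}(Dp)^j+\gamma^{-1}KD^\ell p^{\ell+1}\to0 .$$

The last term vanishes because $\ell\log(1/(Dp))\ge c\log K\sqrt{\log\log K}$. The same argument, counting predecessors, gives a function $\psi_+$ with $\Pr(\psi_+(F)\ne z_t)\to0$.

**The past predicts a law that depends only on the community.** Condition on $\theta$ and $Q$, and let $\mu_k$ be the law of $F$ given $z_t=k$. By the Markov property, $B$ and $F$ are independent given $z_t$. Thus

$$\mu(\cdot\mid B)=\sum_k\Pr(z_t=k\mid B)\,\mu_k .$$

A posterior draw given $B$ differs from $z_t$ with probability at most $2\Pr(\psi_-(B)\ne z_t)$. It follows that $\mathbb E\,\mathrm{TV}(\mu(\cdot\mid B),\mu_{z_t})\to0$. With Eqs. S4 and S5, this gives

$$\mathbb E\,\mathrm{TV}\big(\hat\mu(\cdot\mid\hat B),\mu_{z_t}\big)\to0. \tag{S6}$$

**The labels are correct.** The variable $S(\lambda)$ has law $\lambda$. For two laws at total variation distance $\Delta$, and a signature $F$ charged by both, independence of the exponential variables gives

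$$\Pr\big(S(\lambda)=S(\lambda')=F\big)=\Big(\sum_{F'}\max\Big\{\frac{\lambda(F')}{\lambda(F)},\frac{\lambda'(F')}{\lambda'(F)}\Big\}\Big)^{-1}\ge\frac{\min\{\lambda(F),\lambda'(F)\}}{1+\Delta}.$$

Summing over $F$ shows that $\Pr(S(\lambda)\ne S(\lambda'))\le2\Delta$. By Eq. S6, the gene receives the label $S(\mu_{z_t})$ with probability tending to one.

It remains to check that different communities receive different labels. Let $\mathcal K=\{k:\psi_+(S(\mu_k))=k\}$. The map $k\mapsto S(\mu_k)$ is injective on $\mathcal K$. Since $S(\mu_k)$ has law $\mu_k$,

$$\Pr(z_t\notin\mathcal K)=\Pr(\psi_+(F)\ne z_t)\to0 .$$

This map is therefore a matching under which the expected fraction of errors vanishes. All bounds are uniform in the periods considered, which proves (ii) and (iii). ∎

### S6. Proof of Theorem 2

Let $W$ consist of all derangements $\Pi_t$ and all gene trajectories. The logarithm of the number of derangements is $K\log K-O(K)$. Hence

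$$H(W)=(T-1)\big(K\log K-O(K)\big)+n\log K+n(T-1)h=nT\Big(\frac1\sigma+\frac1a+h+o(1)\Big).$$

Given $W$ and the eigengenes, the $nT$ lines are independent, and each has relative entropy $I$ from $\nu$. The mutual information between $W$ and the estimated partitions $\hat z$ is thus at most $nTI$. It suffices to show that $\mathbb E\,\mathrm{Acc}\to1$ implies $H(W\mid\hat z)=o(nT)$. We do so by describing $W$ from $\hat z$.

Let $\tau_t$ be an optimal matching from true communities to estimated clusters. Call $(t,k)$ *good* if the largest flow out of cluster $\tau_t(k)$ goes to $\tau_{t+1}(k)$ and the second largest goes to $\tau_{t+1}(\Pi_tk)$.

Since $n/K\to\infty$, the two true flows from $k$ have sizes $(1-r+o(1))n/K$ and $(r+o(1))n/K$ with probability tending to one. When this holds, $(t,k)$ is good unless at least $cn/K$ genes of community $k$ or cluster $\tau_t(k)$ are misclassified at period $t$ or $t+1$. The expected number of misclassifications is $o(nT)$, so the expected number of bad pairs is $o(KT)$.

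Describe $\tau_1$ in full, at cost $O(K\log n)=o(nT)$. List the bad pairs, with $\tau_{t+1}(k)$ and $\Pi_tk$ for each, at expected cost $o(KT\log n)=o(nT)$. These data and $\hat z$ determine every $\tau_t$ and $\Pi_t$ recursively.

Next, list the misclassified gene–period pairs. They have expected density $o(1)$, so this costs $o(nT)$. Starting from a period at which a gene is classified correctly, each of its missing labels requires one bit, indicating whether it stayed or moved. An expected $o(n)$ genes are misclassified in every period, and each of them requires a further $\log K=O(T)$ nats.

The total expected description length is $o(nT)$. Hence $I\ge h+1/a+1/\sigma$. ∎
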